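# A short proof of incentive compatibility for the listing item task in crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a listing item task, a worker writes down every answer to a question that he or she thinks may be correct. Wang and Dang designed a reward for this task and proved that, under the coarse belief assumption, it is incentive-compatible and satisfies the no free lunch criterion. We give a short proof of their theorem. The expected reward is a weighted combination of the average and the sum of the worker's confidences, and omitting a plausible item loses more in the sum term than it can gain in the average term. The proof uses no induction and no independence between items. As in the original, the normalization factor is treated as fixed, and strict optimality needs a nondegeneracy condition, which holds when each question has an item of positive confidence.

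**Keywords:** Crowdsourcing; Incentive mechanism; Listing item task

## 1. Introduction

Crowdsourcing platforms collect data from workers whose knowledge the requester cannot observe, so the payment rule has to make honest work worthwhile. This is delicate for a question such as "Which countries border Brazil?", where no options are offered and the number of correct answers is unknown. Paying for precision alone favors very short lists, while paying for recall alone makes guessing free.

Wang and Dang [1] called such questions *listing item tasks* and proposed a reward that combines precision with the number of correct answers. Their main result [1, Theorem 3] states that a worker with coarse beliefs does best by listing exactly the items of positive confidence, and that wholly wrong answers earn nothing.

Their proof writes out the distribution of the number of correct answers and computes its mean by induction. It then compares the truthful list with lists of equal, greater and smaller length, the last through a chain of algebraic estimates involving both lengths. Finally, it passes from one question to many in two stages.

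The contributions of this paper are as follows:

- We prove the same theorem, under the same assumptions, with one main inequality. If the coarse belief threshold is $\lambda$, then any omission costs more than $\lambda(1-\lambda)$ in one term of the normalized expected reward and gains less than $\lambda(1-\lambda)$ in the other. The lengths of the lists do not appear in this estimate.
- The proof treats any number of questions at once, allows arbitrary dependence between items, and shows exactly when a false report ties with the truthful one.

Replacing the induction by linearity of expectation is routine. The main simplification is to bound the two terms of the reward separately, which removes the algebra.

Section 2 recalls the two criteria and the coarse belief assumption. Section 3 describes the task and the mechanism, and Section 4 contains the proof. Section 5 discusses related work, and Section 6 concludes. The appendix, which the proof does not use, treats a worker who regards the normalization factor as random.

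## 2. Background

### 2.1. Incentive mechanism

We use the two criteria adopted in [1] from [2,3].

**Definition 1 (Incentive compatibility).** A mechanism is incentive-compatible if the report that lists exactly the items of positive confidence is the unique maximizer of the worker's expected reward.

**Definition 2 (No free lunch criterion).** A mechanism satisfies the no free lunch criterion if it pays zero whenever all the graded answers are wrong.

### 2.2. Coarse belief assumption

The *confidence* $p_i$ in an item $i$ is the worker's subjective probability that $i$ is correct. The coarse belief assumption, due to Shah, Zhou and Peres [3], says that for a known $\lambda\in(0,1)$,

$$p_i=0\quad\text{or}\quad \lambda<p_i\le 1\qquad\text{for every item } i. \tag{1}$$

## 3. Method description

### 3.1. Listing item task

There are $N$ questions. An *item* is a question together with an answer that the worker could give to it. A *report* is a finite set $S$ of items. The *truthful report* is

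$$T=\{i: p_i>0\},$$

which is finite, as in [1]. Let $\varepsilon_i$ be $1$ if item $i$ is correct and $0$ otherwise, so that $\mathbb E[\varepsilon_i]=p_i$. The joint distribution of the $\varepsilon_i$ is arbitrary.

### 3.2. Incentive mechanism for the listing item task

Only a hidden *gold set* $H$ of $G$ questions is graded, where $1\le G\le N$. It is chosen uniformly at random, independently of the $\varepsilon_i$. Write $S_H$ for the items of $S$ that belong to questions in $H$, and put

$$N_w=|S_H|,\qquad N_c=\sum_{i\in S_H}\varepsilon_i .$$

The mechanism of [1, Algorithm 1] pays

$$f(N_c,N_w)=\frac{\alpha}{\beta}\left(\lambda\,\frac{N_c}{N_w}+(1-\lambda)N_c\right),\qquad \beta=\lambda+(1-\lambda)N_g. \tag{2}$$

Here $\alpha>0$ is the maximum reward and $N_g$ is the total number of correct answers to the gold questions. We read $0/0$ as $0$, so an empty list is paid nothing.

Following [1, Eq. (4)], the worker treats $\beta$ as a fixed positive number $\beta_H$ once $H$ is given. We write $E_H(S)$ for the expected reward given $H$. The overall expected reward $E(S)$ is the average of $E_H(S)$ over all gold sets.

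## 4. Proof for the incentive mechanism

**Theorem 1 ([1, Theorem 3]).** *Assume (1), with $\beta$ fixed for each gold set. Mechanism (2) satisfies the no free lunch criterion, and $E(S)\le E(T)$ for every report $S$. The inequality is strict if and only if some gold set $H$ has $S_H\ne T_H$ and $T_H\neq\emptyset$.*

*In particular, the mechanism is incentive-compatible if every question has an item of positive confidence. When $G\ge2$, it suffices that one question has such an item.*

The assumption that a question has $m\ge1$ items of positive confidence is implicit in [1], whose proof divides by $m$. Some such condition is necessary, since every report has expected reward zero when $T=\emptyset$.

### 4.1. Expected reward

For a finite set $A$ of items, let $\operatorname{sum}(A)$ and $\operatorname{avg}(A)$ be the sum and the average of the confidences in $A$, both taken as $0$ when $A$ is empty. Given $S$ and $H$, the number $N_w$ is fixed and (2) is linear in $N_c$. Since $N_c$ has mean $\operatorname{sum}(S_H)$,

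$$E_H(S)=\frac{\alpha}{\beta_H}\,u(S_H),\qquad u(A)=\lambda\operatorname{avg}(A)+(1-\lambda)\operatorname{sum}(A). \tag{3}$$

### 4.2. Proof for incentive compatibility

Fix $H$, and write $A=S_H$ and $B=T_H$. Items of $A$ outside $B$ have confidence zero. If $A=B$ or $B=\emptyset$, then $u(A)=u(B)$. Otherwise there are two cases.

**(1) $A$ omits an item of $B$.** By (1), $\operatorname{sum}(B)-\operatorname{sum}(A)>\lambda$. Also $\operatorname{avg}(B)>\lambda$ and $\operatorname{avg}(A)\le1$. Hence

$$u(B)-u(A)>\lambda(\lambda-1)+(1-\lambda)\lambda=0 .$$

**(2) $A$ strictly contains $B$.** The two sets have the same positive sum, and $A$ has more items and therefore a smaller average. Hence $u(A)<u(B)$.

Averaging (3) over $H$ gives $E(S)\le E(T)$, with the stated condition for strictness.

For the last two assertions, let $S\neq T$. Under either hypothesis, some gold set contains both a question on which $S$ and $T$ differ and a question, possibly the same one, with an item of positive confidence. So the inequality is strict.

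### 4.3. Proof for no free lunch criterion

If all the graded answers are wrong, then $N_c=0$ and (2) vanishes. This completes the proof of Theorem 1. $\square$

**Remark.** The remaining ties disappear if an empty list is assigned precision $1$, so that $f(0,0)=\alpha\lambda/\beta$ and $\operatorname{avg}(\emptyset)=1$. Both cases above remain valid, and when $B=\emptyset\ne A$ we get $u(B)=\lambda>0=u(A)$. Under (1), with $\beta$ fixed, this variant is therefore incentive-compatible with no nondegeneracy condition. It satisfies the no free lunch criterion in the form of [2, Axiom 1], which exempts a worker who attempts none of the gold questions.

## 5. Related work

The mechanism and the theorem are due to Wang and Dang [1], and theirs is the only earlier proof that we know. Formula (3) is a rearrangement of their expression for the expected reward, and our second case is essentially their argument for overlong lists. Our first case replaces their calculation for short lists and also covers every other list that omits an item.

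Shah and Zhou [2] introduced the no free lunch axiom. Shah, Zhou and Peres [3] introduced the coarse belief assumption in order to elicit the support of a worker's belief on multiple-choice questions. Their payment is multiplicative and each question has a single correct answer, so their theorem does not cover (2). The step of fixing the gold set and then averaging appears in [1–3].

A related optimization problem arises in set-valued classification. Mortier et al. [4] studied expected utilities that equal the probability mass of a set multiplied by a function of its size, which is also the form of (3). They find an optimal set by sorting the probabilities and comparing sizes. Under (1), the argument of Section 4.2 needs neither step. The appendix absorbs a random denominator into the weight of each item, a device familiar from F-measure maximization [5].

## 6. Conclusions and future work

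We have given a short proof of the theorem of Wang and Dang in their model of coarse beliefs and fixed normalization. The proof also explains the weights in their reward. An omission lowers the sum of the confidences by more than $\lambda$ and raises their average by less than $1-\lambda$, and the weights $1-\lambda$ and $\lambda$ balance these two bounds exactly. Wang and Dang also raised the question of whether their mechanism is optimal among incentive-compatible mechanisms. We have not addressed that question.

## Appendix. A random normalization factor

The factor $\beta$ depends on $N_g$, and a worker may reason that $N_g$ depends on which of his or her items are correct. This goes beyond the model of [1], but the conclusion persists in the following setting.

**Theorem 2.** *Assume (1). Suppose that, for each gold set $H$, the worker believes that $N_g=U_H+\sum_{i\in T_H}\varepsilon_i$, where $U_H\ge0$ is a fixed number of correct answers that he or she cannot name. Then all the conclusions of Theorem 1 hold, for any joint distribution of the $\varepsilon_i$.*

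**Proof.** The no free lunch criterion is unaffected. Fix $H$, and write $U=U_H$, $B=T_H$, $m=|B|$ and $b(n)=\lambda+(1-\lambda)n$. If $m=0$, every report has $E_H(S)=0$, so let $m\ge1$.

For each item $i$ of a question in $H$, put

$$q_i=b(U+1)\,\mathbb E\!\left[\frac{\varepsilon_i}{b(N_g)}\right],$$

and define $\operatorname{sum}$, $\operatorname{avg}$ and $u$ with $q_i$ in place of $p_i$. By linearity, $E_H(S)=\alpha\,u(S_H)/b(U+1)$. As in Section 4.2, it suffices to show that $u(A)<u(B)$ whenever $A=S_H\ne B$.

We have $q_i=0$ for $i\notin B$. If $i\in B$ and $\varepsilon_i=1$, then $U+1\le N_g\le U+m$. Since $b(U+1)\ge1$,

$$b(U+m)=b(U+1)+(1-\lambda)(m-1)\le b(U+1)\,b(m).$$

Together with (1), this gives

$$\frac{\lambda}{b(m)}<q_i\le1\qquad(i\in B). \tag{4}$$

Deleting the items of $A$ that lie outside $B$ does not decrease $u(A)$, and it strictly increases $u(A)$ if $A\supsetneq B$. Moreover, $u(\emptyset)=0<u(B)$. It remains to treat $A\subset B$ with $1\le l=|A|<m$. By (4),

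$$u(B)-u(A)=\frac{b(m)}{m}\operatorname{sum}(B\setminus A)-\lambda\left(\frac1l-\frac1m\right)\operatorname{sum}(A)>\frac{\lambda(m-l)}{m}-\frac{\lambda(m-l)}{m}=0.\qquad\square$$

## References

[1] S. Wang, D. Dang, Incentive mechanism for the listing item task in crowdsourcing, Inf. Sci. 512 (2020) 80–95.

[2] N.B. Shah, D. Zhou, Double or nothing: multiplicative incentive mechanisms for crowdsourcing, in: Advances in Neural Information Processing Systems, 2015, pp. 1–9. arXiv:1408.1387.

[3] N.B. Shah, D. Zhou, Y. Peres, Approval voting and incentives in crowdsourcing, in: Proceedings of the International Conference on Machine Learning, 2015, pp. 10–19. arXiv:1502.05696.

[4] T. Mortier, M. Wydmuch, K. Dembczyński, E. Hüllermeier, W. Waegeman, Efficient set-valued prediction in multi-class classification, Data Min. Knowl. Discov. 35 (2021). arXiv:1906.08129.

[5] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, E. Hüllermeier, On the Bayes-optimality of F-measure maximizers, J. Mach. Learn. Res. 15 (2014). arXiv:1310.4849.
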